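\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{A Short Proof of Consistent Model Selection\\ in Stationary Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact recovery of a spatially stationary Gaussian Markov field from a bounded number of samples. Soloveychik and Tarokh proposed the La-MeSSaGGe algorithm for this task, and their main theorem is its consistency on uniformly random vertices. We give an elementary proof that needs one sample and uses stationarity only for pairs of vertices. The key fact is that the distance between two vertices determines whether they are adjacent. It also yields a linear-time algorithm, which works on any vertex set where distances recur. Finally, it shows that the original hypotheses are degenerate: on uniformly random vertices they admit, with high probability, only the graph without edges. The analysis of the new algorithm does not use this degeneracy and covers models with edges.
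\end{abstract}

\section{Introduction}

\subsection{Learning Markov Random Fields}
The graph of a Gaussian Markov field is the pattern of non-zero entries of its precision matrix. Model selection is the recovery of this graph from independent samples. For general sparse graphs on $p$ vertices, the number of samples must grow like $\log p$ \cite{anandkumar}. For translation invariant fields on a lattice, one sample can be enough, because each local configuration is seen many times \cite{csiszar,verzelen}.

Soloveychik and Tarokh \cite{st} carried this idea over to irregular vertex sets by asking that nearly congruent sets of vertices have nearly equal marginals. Their algorithm, La-MeSSaGGe, pools the data over copies of patterns of $\log\log p$ vertices. Their main theorem \cite[Proposition 3]{st} says that it is consistent with a bounded number of samples. The argument uses expected copy counts, an expansion of the Hellinger distance in growing dimension, random matrix concentration, asymptotic independence of distant copies, a correlation decay lemma, and a chain of approximate Schur complement identities. We know of no other proof.

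\subsection{Our Contribution}
We prove that theorem as Proposition \ref{prop:main}, for every number of samples $n\geq1$ and under a weaker stationarity assumption. No result of \cite{st} is used. The proof rests on two observations. The covariance of two vertices decides whether they are adjacent, and stationarity makes this covariance a Lipschitz function of their distance. Hence pairs of nearly equal length are both edges or both non-edges. This has two consequences.
\begin{itemize}
\item The whole graph can be recovered with a few scalar tests, one for each short interval of lengths (Proposition \ref{prop:pair}). This explains why one sample suffices, and it applies to deterministic vertex sets as well.
\item On uniformly random vertices the lengths leave no appreciable gaps, so there can be no longest edge. The models of \cite{st} therefore have no edges at all (Proposition \ref{prop:rigid}). This appears not to have been noticed, and it reduces the analysis of La-MeSSaGGe itself to a union bound.
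\end{itemize}

The tools are classical. The expansion of covariances in walks is that of \cite{malioutov}. Thresholding correlations was analyzed by Bento and Montanari \cite[Theorem 1.1]{bento} for Ising models under a nearly identical condition on the coupling, and a conditional version for Gaussian models appears in \cite{anandkumar}. Averaging over pairs at similar distances is the empirical covariogram of geostatistics \cite{cressie}. Using approximate congruence for graph recovery is the idea of \cite{st}.

Sections \ref{sec:stat} and \ref{sec:gauss} describe the model. Section \ref{sec:problem} states the problem and shows that stationarity cannot be omitted. Section \ref{sec:approach} proves the two observations, Section \ref{sec:alg} describes the algorithms, and Section \ref{sec:select} proves consistency. Routine estimates are proved in the appendices.

\section{Stationary Graphical Models}\label{sec:stat}
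Let $\mathcal G=(G,E)$ be a graph with vertex set $G=\{y_1,\dots,y_p\}\subset\mathbb R^2$ and adjacency matrix $E$. We identify $y_i$ with $i$. A \emph{pair} consists of two distinct vertices, and its \emph{length} is $\ell_{ij}=\norm{y_i-y_j}$. Vertex $i$ carries a random variable $x_i$, and $f_F$ denotes the joint density of the variables in $F\subset G$.

For planar sets $F,H$ of the same finite size, put
\[
\tau(F,H)=\min_{\sigma}\max_{y\in F}\norm{y-\sigma(y)},\qquad \rho(F,H)=\min_R\tau(F,R(H)),
\]
where $\sigma$ ranges over bijections $F\to H$ and $R$ over rigid motions. Note that $\tau$ is a metric. The Hellinger distance is $h(f,g)=\norm{\sqrt f-\sqrt g}_{L^2}/\sqrt2$.

\begin{definition}[\cite{st}]\label{def:stat}
The model is spatially stationary with constant $\gamma$ if $h(f_F,f_H)\leq\gamma\rho(F,H)$ for all $F,H\subset G$ of the same size.
\end{definition}

\section{Gaussian Stationary Graphical Models}\label{sec:gauss}

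\subsection{Gaussian Setting}
As in \cite{st}, the vector $x=(x_1,\dots,x_p)^\top$ is centered Gaussian with precision matrix $J=I+\theta E$ and covariance $\Theta=J^{-1}$. We write $\norm{\cdot}$ and $\norm{\cdot}_F$ for the spectral and Frobenius norms of a matrix.

\subsection{Technical Assumptions}
The positive constants $\theta,d,\beta,\eta,\gamma$ do not depend on $p$.
\begin{enumerate}[label=\textbf{[A\arabic*]},leftmargin=*]
\item \textbf{Bounded Degree.} Degrees are at most $d$, and edges have length at most $\beta$.
\item \textbf{Spectral Properties.} $d\theta<1/2$. Since $\norm{E}\leq d$, this gives $\norm{\Theta}\leq2$.
\item \textbf{Vertex Distribution.} The vertices are independent and uniform in a square $S$ of area $p/\eta$.
\item \textbf{Pair Stationarity.} Any two pairs of length at most $2\beta$ satisfy, for some ordering of their vertices,
\[
h(f_{\{i,j\}},f_{\{k,l\}})\leq\tfrac{\gamma}{2}\,|\ell_{ij}-\ell_{kl}|.
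\]
\end{enumerate}
Assumptions [A1]--[A3] are those of \cite{st}, without the condition $\eta\beta^2\gg d$. Definition \ref{def:stat} is a standing assumption there. It implies [A4], as one sees by aligning the midpoints and directions of the two pairs. We do not require $\mathcal G$ to be connected. In fact, under [A1] and [A3] it is disconnected with high probability (Appendix \ref{app:lower}).

\section{Problem Formulation and Lower Bounds}\label{sec:problem}
An algorithm receives $G$ and $n$ independent samples $x^{(1)},\dots,x^{(n)}$, and returns $\widehat E$. It errs if $\widehat E\neq E$. We call it \emph{consistent} if its error probability, maximized over the admissible graphs on $G$ and then averaged over $G$, tends to zero as $p\to\infty$.

The next statement is not needed for the main proof. It shows that the consistency theorem must be read with stationarity among its hypotheses.

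\begin{prop}[Necessary Sample Complexity]\label{prop:lower}
Assume [A2], [A3] and $d\geq1$, and let $\mathcal G$ be uniform among all graphs on $G$ satisfying [A1]. There is $c=c(\theta)>0$ such that, if $n\leq c\log p$, every algorithm errs with probability tending to one.
\end{prop}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}
This implies the constant lower bound of \cite[Proposition 1]{st}, whose proof also counts graphs without imposing stationarity.

\section{Approach}\label{sec:approach}
In this section the vertex set is arbitrary. Put
\[
\kappa=\frac{\theta(1-2d\theta)}{3},\qquad \delta=\frac{\kappa}{3\gamma}.
\]

\begin{lemma}[Covariance Determines Adjacency]\label{lem:gap}
Under [A1] and [A2], every edge satisfies $-\Theta_{ij}\geq\theta/3+\kappa$, and every other pair satisfies $-\Theta_{ij}\leq\theta/3-\kappa$.
\end{lemma}
\begin{proof}
For $i\neq j$, the Neumann series gives
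\[
-\Theta_{ij}=\theta E_{ij}-\theta^2(E^2)_{ij}+\theta^3(E^3)_{ij}-\cdots.
\]
The entry $(E^k)_{ij}$ counts walks of length $k$ from $i$ to $j$, so it lies in $[0,d^{k-1}]$. Let $a=d\theta<1/2$. The even powers subtract at most $\theta a/(1-a^2)\leq4\theta a/3$, and the odd powers $k\geq3$ add at most $\theta a^2/(1-a^2)\leq2\theta a/3$. Finally, $\theta-4\theta a/3=\theta/3+2\kappa$ and $2\theta a/3=\theta/3-\kappa$.
\end{proof}

\begin{lemma}[Length Determines Adjacency]\label{lem:length}
Assume [A1], [A2] and [A4]. If $\ell_{ij},\ell_{kl}\leq2\beta$ and $|\ell_{ij}-\ell_{kl}|\leq\delta$, then $E_{ij}=E_{kl}$.
\end{lemma}
\begin{proof}
Let $f(u,v)$ and $g(u,v)$ be the densities of the two pairs. All variances are at most $2$, so $u^2v^2$ has mean at most $12$ under both. By the Cauchy--Schwarz inequality,
\begin{align*}
|\Theta_{ij}-\Theta_{kl}|&=\Big|\int uv\,(\sqrt f+\sqrt g)(\sqrt f-\sqrt g)\,du\,dv\Big|\\
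&\leq2\sqrt{12}\cdot\sqrt2\,h(f,g)\leq5\gamma\delta<2\kappa.
\end{align*}
Now apply Lemma \ref{lem:gap}.
\end{proof}

\section{Algorithm}\label{sec:alg}

\subsection{Discretization of the Graph}
We use the parameters of \cite{st},
\[
r=\lceil\log\log p\rceil,\qquad\varepsilon=1/\log p,\qquad w=\log p,
\]
and put $k_0=\lceil\log^3p\rceil$ and $N=\lceil p^{0.999}\rceil$. Round each vertex to the nearest node of the lattice $\varepsilon\mathbb Z^2$, and let $\wt G$ be the set of occupied nodes. A \emph{copy} of a set of nodes is its image under a lattice translation and a rotation by a multiple of $\pi/2$, provided that the image lies in $\wt G$.

\medskip\noindent\textbf{Algorithm 1 (La-MeSSaGGe \cite{st}).} Start with $\widehat E=0$. While $\wt G$ has unmarked nodes, perform the following round.
\begin{enumerate}
\item Choose a square $K$ of $k\times k$ nodes such that $\wt F=K\cap\wt G$ has $r$ nodes, not all marked. Let $\wt H$ be the part of $\wt F$ in the middle $\lfloor k/2\rfloor\times\lfloor k/2\rfloor$ square.
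\item Choose a maximal family $\wt F_1,\dots,\wt F_q$ of copies of $\wt F$ at pairwise $\tau$-distance at least $w$.
\item Let $\widehat\Theta$ be the average of the sample covariance matrices of $\wt F,\wt F_1,\dots,\wt F_q$, with coordinates matched by the motions.
\item Estimate the precision block of $\wt H$ by the $\wt H$-block of $\widehat\Theta^{-1}$. (This is the inverse of the Schur complement used in \cite{st}.) Where an off-diagonal entry exceeds $\theta/2$, declare an edge in $\wt H$ and in its $q$ copies. Mark $\wt H$ and these copies.
\end{enumerate}

\medskip
Some details are left open in \cite{st}, and we settle them as follows. A node that receives several vertices is represented by one of them. All choices are arbitrary, but depend only on the positions of the vertices. A square is skipped if it has been used before or if $\wt H$ is empty, and the loop also ends when no square is left. The threshold $\theta/2$ may be replaced by any fixed positive number.

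\begin{lemma}\label{lem:typical}
Under [A3], the following hold with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item Every non-empty set of at most $r$ nodes that fits in a $k_0\times k_0$ square has $N$ lattice translates inside $\wt G$ at mutual distances at least $2w$.
\item Every occupied node has more than $r$ occupied nodes within distance $\log p$.
\item Every open subinterval of $[0,2\beta]$ of length $4\varepsilon$ contains the lengths of $N$ disjoint pairs.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:geom}.
\end{proof}
We call $G$ \emph{typical} if it has these three properties.

\subsection{Local Covariance Estimation}
For a list $M=((i_1,j_1),\dots,(i_m,j_m))$, in which $i_u=j_u$ is allowed, define
\[
T(M)=\frac1{nm}\sum_{t=1}^n\sum_{u=1}^m x^{(t)}_{i_u}x^{(t)}_{j_u}.
\]
Its mean is the average of the entries $\Theta_{i_uj_u}$. The following standard bound needs no independence between vertices.

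\begin{lemma}\label{lem:conc}
Assume [A1] and [A2]. Suppose that each vertex occurs at most $D$ times among the $i_u$ and at most $D$ times among the $j_u$. Then for $0<\xi\leq1$,
\[
\mathbb P\big[\,|T(M)-\mathbb ET(M)|\geq\xi\,\big]\leq2\exp\Big(-\frac{nm\xi^2}{32D}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:gauss}.
\end{proof}

Lemmas \ref{lem:gap} and \ref{lem:length} suggest a procedure with no pattern search and no matrix inversion.

\medskip\noindent\textbf{Algorithm 2 (Pair Pooling).}
\begin{enumerate}
\item Split $[0,\beta]$ into $b$ equal intervals. Sort the pairs of length at most $\beta$ into $b$ classes accordingly.
\item In each non-empty class, greedily choose a maximal family $M$ of disjoint pairs.
\item If $-T(M)>\theta/3$, declare all pairs of that class to be edges. Declare no other edges.
\end{enumerate}

\medskip
Under [A3] there are $O(p)$ such pairs on average, and a grid of side $\beta$ lists them. The expected running time is therefore $O(np)$ when $b\leq p$.

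\section{Model Selection}\label{sec:select}

\begin{prop}[Arbitrary Vertex Sets]\label{prop:pair}
Assume [A1], [A2] and [A4], and let $b\geq\beta/\delta$. If every non-empty class contains $m$ disjoint pairs, then Algorithm 2 errs with probability at most $2b\exp(-nm\kappa^2/64)$.
\end{prop}
\begin{proof}
By Lemma \ref{lem:length}, a class consists only of edges or only of non-edges. By Lemma \ref{lem:gap}, it is classified correctly whenever $|T(M)-\mathbb ET(M)|<\kappa$. Maximality gives $|M|\geq m/2$. Apply Lemma \ref{lem:conc} with $D=1$ and sum over the classes.
\end{proof}

\begin{rem}
Proposition \ref{prop:pair} covers models with edges. For example, let $G$ be a regular $p$-gon with unit sides, and let $\mathcal G$ be any rotation invariant graph satisfying [A1] and [A2]. Pairs of equal length have equal marginals. For large $p$, distinct lengths up to $2\beta$ differ by at least $1/2$. Since $h\leq1$, [A4] holds with $\gamma=4$. The chords of any one length up to $\beta$ form disjoint cycles covering $G$, so we may take $m=\lceil p/3\rceil$. One sample then recovers the graph with error probability $e^{-\Omega(p)}$.
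\end{rem}

La-MeSSaGGe marks vertices rather than pairs, so it need not examine every pair of length at most $\beta$. A proof of its consistency must also account for the pairs it never examines. The next statement deals with all pairs at once.

\begin{prop}[Degeneracy]\label{prop:rigid}
For $p$ large and $G$ typical, [A1], [A2] and [A4] imply $E=0$.
\end{prop}
\begin{proof}
Let $4\varepsilon\leq\min(\delta,\beta)$, and suppose that there is a longest edge, of length $\ell\leq\beta$. By Lemma \ref{lem:typical}(iii), some pair has length in $(\ell,\ell+4\varepsilon)$. By Lemma \ref{lem:length} this longer pair is an edge, a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{prop}[Consistency]\label{prop:main}
Under [A1]--[A4], La-MeSSaGGe is consistent for every $n\geq1$, and so is Algorithm 2 with $b=r$. More precisely, for $p$ large and $G$ typical, each errs with probability at most $\exp(-np^{0.99})$.
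\end{prop}
\begin{proof}
By Lemma \ref{lem:typical}, it suffices to prove the last sentence. For Algorithm 2 we have $4\varepsilon\leq\beta/r\leq\delta$, so Proposition \ref{prop:pair} applies with $m=N$ and gives the bound.

Consider a round of La-MeSSaGGe. We have $k\leq k_0$. Otherwise $K$ would contain all nodes within distance $\log p$ of a node of $\wt H$, and hence more than $r$ occupied nodes by (ii). Each occupied node lies in at most $k_0^3$ squares with $k\leq k_0$, so there are at most $pk_0^3\leq p^2$ rounds.

Next, $q\geq N$. Indeed, by maximality each of the $N$ translates of $\wt F$ given by (i) is at $\tau$-distance less than $w$ from some $\wt F_u$. By the triangle inequality, no $\wt F_u$ serves two translates.

Each entry of $\widehat\Theta$ is thus a statistic $T(M)$ with $m=q+1\geq N$, where $M$ depends only on $G$. A motion is determined by its rotation and by the image of one node. Counting $\wt F$ itself, we may therefore take $D=5$. Moreover, $\mathbb E\widehat\Theta=I$ by Proposition \ref{prop:rigid}. Lemma \ref{lem:conc} with $\xi=\varepsilon/r$ shows that $\norm{\widehat\Theta-I}_F\leq\varepsilon$ in all rounds, except with probability at most
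\[
2p^2r^2\exp\Big(-\frac{nN\varepsilon^2}{160r^2}\Big)\leq\exp(-np^{0.99}).
\]
Outside this event, $\norm{\widehat\Theta^{-1}-I}\leq2\varepsilon<\theta/2$ in every round. No edge is declared, and $\widehat E=0=E$.
\end{proof}

\begin{rem}
Parts of \cite{st} use a stricter notion of copy, in which the convex hull of a copy contains no further vertices, or the empty nodes of $K$ must match too. The proof there takes $k\varepsilon\leq\sqrt{r/\eta}\,\log r$. For such squares our proof also covers the stricter notions. The probability $\alpha^r$ in Appendix \ref{app:geom} is multiplied by at least $e^{-\eta k^2\varepsilon^2}=p^{-o(1)}$, and nothing else changes.
\end{rem}

\section{Conclusions}
Under stationarity and $d\theta<1/2$, adjacency is a locally constant function of length. This fact gives the consistency theorem of \cite{st}, together with a simpler algorithm that needs one sample whenever lengths recur. It also shows that Definition \ref{def:stat} is too restrictive for uniformly random vertices. A theory with edges in that setting requires a weaker notion of stationarity.

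\appendices

\section{Information-Theoretic Lower Bound for Model Selection}\label{app:lower}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Call a pair \emph{isolated} if it has length at most $\beta$ and no other vertex is within distance $\beta$ of either end. We use the Poisson process and the blocks of Appendix \ref{app:geom}. With constant positive probability, independently across blocks, the disc of radius $\beta/2$ at the center of a block contains exactly two points, and the concentric disc of radius $2\beta$ contains no others. As in that appendix, $G$ then has $N$ isolated pairs with probability tending to one.

Fix such a $G$. The edge indicators of these pairs are independent fair bits, independent of the rest of the graph. The likelihood factors over these pairs and the remaining vertices, so the bits are also independent given the data. Let $g_0,g_1$ be the densities of an isolated pair without and with its edge, and put $\omega=\int\min(g_0,g_1)\in(0,1)$. The best test of one bit errs with probability
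\[
\tfrac12\int\min(g_0^{\otimes n},g_1^{\otimes n})\geq\tfrac12\omega^n.
\]
Hence all $N$ bits are recovered with probability at most $(1-\omega^n/2)^N$. This tends to zero if $\omega^n\geq p^{-1/2}$, so we may take $c=1/(2\log(1/\omega))$.
\end{proof}

\section{Random Geometric Sets}\label{app:geom}
We use two textbook devices \cite{mu}. The first is Chernoff's bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$. The second is Poissonization. A Poisson process of intensity $\eta$ on $S$ has exactly $p$ points with probability $e^{-p}p^p/p!\geq1/(e\sqrt p)$, and given this it has the law of $G$. So it suffices to show that a property fails for the Poisson process with probability $o(p^{-1/2})$.

\begin{proof}[Proof of Lemma \ref{lem:typical}]
Call a node \emph{inner} if its rounding cell lies in $S$. For the Poisson process, inner nodes are occupied independently with probability $\alpha=1-e^{-\eta\varepsilon^2}\sim\eta/\log^2p$.

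(i) Place $p^{1-o(1)}$ blocks of $k_0\times k_0$ inner nodes at mutual distances at least $2w$. A given pattern of at most $r$ nodes is fully occupied in each block independently, with probability at least $\alpha^r=p^{-o(1)}$. It therefore occurs in fewer than $N$ blocks with probability at most $\exp(-p^{1-o(1)})$. Sum over the at most $k_0^{2r}=p^{o(1)}$ patterns.

(ii) There are $O(p\log^2p)$ nodes whose cells meet $S$. Each has at least $(\pi/4-o(1))\log^4p$ inner nodes within distance $\log p$. The number of these that are occupied is binomial with mean at least $\frac\eta3\log^2p\geq2r$. It is at most $r$ with probability at most $\exp(-\frac{\eta}{24}\log^2p)$. Sum over the nodes.

(iii) Apply (i) to two nodes in one row whose distance is within $\varepsilon/2$ of the midpoint of the interval. Replacing the nodes of each translate by vertices rounded to them changes the length by at most $\sqrt2\,\varepsilon$, and $1/2+\sqrt2<2$.
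\end{proof}

\section{Gaussian Model Selection}\label{app:gauss}
\begin{proof}[Proof of Lemma \ref{lem:conc}]
This is the usual exponential moment bound for Gaussian quadratic forms, as in \cite{lm}. Let $A=\sum_u e_{i_u}e_{j_u}^\top$. Its entries are non-negative and sum to $m$, and its row and column sums are at most $D$. Hence $\norm{A}\leq D$ and $\norm{A}_F^2\leq Dm$. Since $\norm{\Theta}\leq2$, the eigenvalues $\lambda_v$ of $\frac12\Theta^{1/2}(A+A^\top)\Theta^{1/2}$ satisfy $|\lambda_v|\leq2D$ and $\sum_v\lambda_v^2\leq4Dm$. Diagonalizing gives
\[
nm\,\big(T(M)-\mathbb ET(M)\big)=\sum_{t,v}\lambda_v(z_{tv}^2-1),
\]
with independent standard normal $z_{tv}$. For $|s|\leq1/4$,
\[
\log\mathbb Ee^{s(z^2-1)}=-s-\tfrac12\log(1-2s)\leq2s^2.
\]
Put $\nu=\xi/(16D)$, so that $|\nu\lambda_v|\leq1/4$. By Markov's inequality, each tail has probability at most $\exp(-\nu nm\xi+8\nu^2Dnm)=\exp(-nm\xi^2/(32D))$.
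\end{proof}

\end{document}
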